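# A Short Proof of the Complexity Bound for a Self-Regular Proximity Based Infeasible IPM

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi, Terlaky and Zhang proposed a large-update Infeasible Interior Point Method (IIPM) for linear optimization, based on the self-regular proximity $\frac12\|v-v^{-1}\|^2$, and gave an $O(n^2\log\frac n\epsilon)$ iteration bound. We give a short, self-contained proof under their assumptions: the proximity parameter is at least 10, and the method starts at $(\zeta e,0,\zeta e)$, where $\zeta$ bounds the entries of an optimal pair $(x^*,s^*)$. The proof estimates how one step changes the arithmetic and harmonic means of the products $x_is_i$, and uses no theory of self-regular functions. For step sizes no shorter than the default one, we recover their explicit iteration count, after restoring in the logarithm a factor $\zeta^2$ that cannot be omitted. For arbitrary admissible step sizes the logarithm also contains the infeasibility parameter of the neighborhood.

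**Keywords:** Linear Optimization, Infeasible Interior Point Method, Self-Regular Proximity Function, Polynomial Complexity.

## 1 Introduction

Interior Point Methods (IPMs) for Linear Optimization (LO) go back to Karmarkar [1]. Their infeasible variants, such as that of Lustig [5], reduce the residuals together with the duality gap and so need no feasible starting point. Global convergence of an IIPM was shown by Kojima, Megiddo and Mizuno [3], and polynomial bounds are due to Zhang [14] and Mizuno [6].

Self-Regular (SR) search directions were introduced by Peng, Roos and Terlaky [7]. Peng and Terlaky [8] used one of them in a feasible large-update method without inner iterations. Salahi, Terlaky and Zhang [12] extended that method to infeasible starting points. Their main result [12, Theorem 6.8] is an $O(n^2\log\frac n\epsilon)$ iteration bound.

Later work concerns other algorithms. Salahi, Peyghami and Terlaky [11] obtained $O(n^{3/2}\log n\log\frac n\epsilon)$ with a different kernel function and neighborhood. Roos [9, 10] obtained $O(n\log\frac n\epsilon)$ with full Newton steps in a small neighborhood, and Lee and Yun [4] recently analyzed a class of such methods without kernel functions. We know of no proof for the algorithm of [12] other than its authors' own.

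We consider the problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in R^{m\times n}$ has rank $m$, and we assume that they have optimal solutions.

The analysis in [12] bounds the gradient of the proximity function through an auxiliary optimization problem. It then proves three step size theorems with the help of results on SR functions, and quotes a further lemma on updates of the centering parameter. Our simplification is to estimate the arithmetic and harmonic means of the $x_is_i$ separately. This is done once, for both targets that the algorithm uses, and every requirement on the step then follows in a line or two.

Several ingredients are borrowed. The two means and the targets come from [8, 12]. The orthogonality relations in Lemma 5.1 are the classical device for IIPMs [2, 6, 14], [13, Chapter 6], and that lemma streamlines the estimates of [12, Section 5]. Our use of the arithmetic-geometric mean inequality in Lemma 5.2 plays the role of condition SR.2 of [7]. All that we need is proved below.

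Sections 2 and 3 describe the search direction and the proximity function, and Section 4 states the algorithm. Section 5 contains the two technical lemmas. The iteration bound is derived in Section 6, where we also explain the correction that the printed formula needs. Statements about [12] refer to its report version.

## 2 Self-Regular Infeasible IPMs

Products, quotients and powers of vectors are taken coordinatewise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. For $x,s>0$ and $\mu>0$ let

$$v=\sqrt{\frac{xs}{\mu}},\qquad v_{\min}=\min_i v_i,\qquad \Phi(x,s,\mu)=\frac12\|v-v^{-1}\|^2 .$$

The residual of $(x,y,s)$ is $r=(r_b,r_c)=(Ax-b,\ A^Ty+s-c)$. The SR search direction with target $\mu$ is the unique solution of

$$A\Delta x=-r_b,\qquad A^T\Delta y+\Delta s=-r_c,\qquad s\Delta x+x\Delta s=\mu^2(xs)^{-1}-xs. \tag{1}$$

We write $x(\alpha)=x+\alpha\Delta x$, and likewise $y(\alpha)$ and $s(\alpha)$. A step of size $\alpha$ multiplies the residual by $1-\alpha$. The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy

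$$d_x+d_s=v^{-3}-v,\qquad v(\alpha)^2:=\frac{x(\alpha)s(\alpha)}{\mu}=(v+\alpha d_x)(v+\alpha d_s). \tag{2}$$

## 3 Properties of the Proximity Function

Let $\mu_g=x^Ts/n$ and $\mu_h=n/\sum_i(x_is_i)^{-1}$ be the arithmetic and harmonic means of the $x_is_i$, and put

$$F(\mu)=\frac{\mu_g}{\mu}+\frac{\mu}{\mu_h}.$$

Then

$$\|v\|^2=\frac{n\mu_g}{\mu},\qquad \|v^{-1}\|^2=\frac{n\mu}{\mu_h},\qquad \Phi(x,s,\mu)=\frac n2\,(F(\mu)-2). \tag{3}$$

Fix $\tau\ge10$. By (3), the inequality $\Phi(x,s,\mu)\le\frac{(\tau-1)n}{2}$ is the same as $F(\mu)\le\tau+1$. Since $F(\mu_g)=F(\mu_h)=1+\mu_g/\mu_h$, at $\mu=\mu_g$ it says that $\mu_g\le\tau\mu_h$.

For a pair with $\mu_g\le\tau\mu_h$, let $\mu_t$ be *the smallest $\mu>0$ with $F(\mu)\le\tau+1$*. Thus $F(\mu_t)=\tau+1$, and $\mu_t$ is the root given explicitly in [12, (11)]. The target of the algorithm is

$$\mu=\begin{cases}\mu_h&\text{if }\mu_g\ge\frac\tau2\mu_h,\\ \mu_t&\text{otherwise.}\end{cases} \tag{4}$$

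**Lemma 3.1** *Let $\mu_g\le\tau\mu_h$. Then*

$$\mu_t\le\mu_h,\qquad \tau\mu_t\le\mu_g<(\tau+1)\mu_t. \tag{5}$$

*For the target (4) we have*

$$\|v\|^2+\|v^{-1}\|^2\le(\tau+1)n,\qquad v_{\min}^{-2}\le\|v^{-1}\|^2\le n\le\tfrac15\|v\|^2. \tag{6}$$

**Proof:** From $F(\mu_h)\le\tau+1$ we get $\mu_t\le\mu_h$. Hence $\mu_g/\mu_t=\tau+1-\mu_t/\mu_h$ lies in $[\tau,\tau+1)$. In both cases of (4) we therefore have $F(\mu)\le\tau+1$, $\mu\le\mu_h$ and $\mu_g/\mu\ge\tau/2\ge5$. Now (6) follows from (3). □

## 4 The Dynamic Large-Update Infeasible IPM

From now on $\tau\ge10$ and $\beta\ge1$. As in [12], the starting point is

$$(x^0,y^0,s^0)=(\zeta e,0,\zeta e),\qquad \zeta>0,\quad \|(x^*,s^*)\|_\infty\le\zeta, \tag{7}$$

where $(x^*,y^*,s^*)$ is some optimal solution. Let $\mu^0=\zeta^2$. The neighborhood $\mathcal N(\tau,\beta)$ consists of all $(x,y,s)$ with $x,s>0$ and

$$\Phi(x,s,\mu_g)\le\frac{(\tau-1)n}{2},\qquad \|r_b\|\le\beta\frac{\mu_g}{\mu^0}\|r_b^0\|,\qquad \|r_c\|\le\beta\frac{\mu_g}{\mu^0}\|r_c^0\|.$$

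It contains the starting point. Given a default step size $\alpha^*$, we call $\alpha\in(0,1]$ *admissible* if $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N(\tau,\beta)$ and

$$\Phi(x(\alpha),s(\alpha),\mu_t)\le\Big(1-\frac{\alpha^*}{2}\Big)\Phi(x,s,\mu_t), \tag{8}$$

where $\mu_t$ belongs to the current iterate.

> **Algorithm SR-IIPM** [12]
>
> **Input:** $\tau$, $\beta$, $\alpha^*$, an accuracy $\epsilon>0$ and the point (7); $k=0$.
>
> **while** $\max\{(x^k)^Ts^k,\|r^k\|\}\ge\epsilon$ **do**
>
> 1. Choose $\mu$ by (4) and solve (1).
> 2. Choose an admissible step size $\alpha_k$.
> 3. Set $(x^{k+1},y^{k+1},s^{k+1})=(x(\alpha_k),y(\alpha_k),s(\alpha_k))$ and $k=k+1$.

The stopping test in [12] treats $\|r_b\|$ and $\|r_c\|$ separately, so it is met no later than ours.

Our analysis allows any $\alpha^*\in(0,\bar\alpha]$, where

$$\bar\alpha=\frac1{8C^2n^2},\qquad C=(2\beta+3)(\tau+1). \tag{9}$$

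The value used in [12] is

$$\alpha^*=\frac{3}{10(1+4\tau)C_3n^2},\qquad C_3=75(\tau+1)^2\big(3\beta+\tau+2\sqrt{\tau-1}\big)^2. \tag{10}$$

It is less than $\bar\alpha$, because $C_3\ge75C^2$.

For every iterate there is a number $\rho$ with

$$r=\rho r^0,\qquad 0\le\rho\le1,\qquad \rho\zeta^2\le\beta\mu_g. \tag{11}$$

If $r^0\neq0$, take $\rho=\prod_{i<k}(1-\alpha_i)$ and use the definition of $\mathcal N(\tau,\beta)$. If $r^0=0$, take $\rho=0$.

## 5 Preliminary Technical Results

In this section $(x,y,s)$ is an iterate of the algorithm and $\mu$ is its target.

### 5.1 Bounding the Search Direction

**Lemma 5.1** *The number $\omega=\|(d_x,d_s)\|$ satisfies $v_{\min}\,\omega\le Cn$.*

**Proof:** Put $\hat x=\rho(\zeta e-x^*)\ge0$ and $\hat s=\rho(\zeta e-s^*)\ge0$. Then $A\hat x=r_b$ and $\hat s=r_c+\rho A^Ty^*$. Hence $x-x^*-\hat x$ and $\Delta x+\hat x$ lie in the null space of $A$, while $s-s^*-\hat s$ and $\Delta s+\hat s$ lie in the range of $A^T$. Therefore

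$$(x-x^*-\hat x)^T(s-s^*-\hat s)=0,\qquad(\Delta x+\hat x)^T(\Delta s+\hat s)=0. \tag{12}$$

The numbers $x_i^*+\hat x_i$ and $s_i^*+\hat s_i$ lie in $[0,\zeta]$, and one of them equals $\rho\zeta$ because $x_i^*s_i^*=0$. So the first relation in (12), together with (11), gives

$$s^T\hat x+x^T\hat s\le x^Ts+(x^*+\hat x)^T(s^*+\hat s)\le x^Ts+n\rho\zeta^2\le(1+\beta)\,x^Ts.$$

For the nonnegative vectors $f=v\hat x/x$ and $g=v\hat s/s$ this reads

$$v^T(f+g)\le(1+\beta)\|v\|^2. \tag{13}$$

The second relation in (12) says that $d_x+f$ and $d_s+g$ are orthogonal. Also $\|(f,g)\|\le\|f+g\|$, since $f,g\ge0$. Using (2) we obtain

$$\omega\le\|(d_x+f,d_s+g)\|+\|(f,g)\|=\|d_x+d_s+f+g\|+\|(f,g)\|\le\|v^{-3}-v\|+2\|f+g\|.$$

Every vector $h$ satisfies $v_{\min}\|h\|\le\sum_iv_i|h_i|$. Thus, by (13) and (6),

$$v_{\min}\,\omega\le\|v^{-1}\|^2+\|v\|^2+2(1+\beta)\|v\|^2\le(2\beta+3)(\tau+1)n.\qquad\square$$

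### 5.2 Bounding the Two Means

Let $\mu_g(\alpha)$ and $\mu_h(\alpha)$ denote the two means of the pair $(x(\alpha),s(\alpha))$.

**Lemma 5.2** *If $0<\alpha\le\bar\alpha$, then $x(\alpha),s(\alpha)>0$ and*

$$1-\alpha\le\frac{\mu_g(\alpha)}{\mu_g}\le1-\frac34\alpha, \tag{14}$$

$$\frac{\mu_h}{\mu_h(\alpha)}\le\begin{cases}1+\alpha&\text{for either target},\\ 1+\alpha/2&\text{if }\mu=\mu_h.\end{cases} \tag{15}$$

**Proof:** By Lemma 5.1 and (9) we have $\alpha\omega^2\le\frac18v_{\min}^{-2}$. Write $x(\alpha)=x(e+p)$ and $s(\alpha)=s(e+q)$, where $p=\alpha d_x/v$ and $q=\alpha d_s/v$. Then

$$\|p\|^2+\|q\|^2\le\alpha^2\omega^2v_{\min}^{-2}\le\frac\alpha8\,v_{\min}^{-4}. \tag{16}$$

By (6) this is at most $\alpha n^2/8\le\frac14$. So $|p_i|,|q_i|\le\frac12$ for all $i$, and $x(\alpha),s(\alpha)>0$.

For the arithmetic mean, (2) gives

$$\|v(\alpha)\|^2=(1-\alpha)\|v\|^2+\alpha\big(\|v^{-1}\|^2+\alpha d_x^Td_s\big).$$

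Here $\alpha|d_x^Td_s|\le\frac12\alpha\omega^2\le\frac1{16}\|v^{-1}\|^2$. By (6), the last bracket therefore lies between $0$ and $\frac{17}{16}\|v^{-1}\|^2\le\frac14\|v\|^2$. Dividing by $\|v\|^2$ yields (14).

For the harmonic mean, note that $(1+t)^{-2}\le1-2t+8t^2$ for $t\ge-\frac12$, because

$$(1+t)^2(1-2t+8t^2)-1=t^2(1+2t)(5+4t).$$

With the arithmetic-geometric mean inequality this gives

$$\frac1{(1+p_i)(1+q_i)}\le\frac{(1+p_i)^{-2}+(1+q_i)^{-2}}2\le1-(p_i+q_i)+4(p_i^2+q_i^2).$$

Multiply by $v_i^{-2}$ and sum over $i$. Since $p_i+q_i=\alpha(v_i^{-4}-1)$ by (2), we get from (16) that

$$\begin{aligned}\|v(\alpha)^{-1}\|^2&\le(1+\alpha)\|v^{-1}\|^2-\alpha\|v^{-3}\|^2+\frac\alpha2v_{\min}^{-6}\\ &\le(1+\alpha)\|v^{-1}\|^2-\frac\alpha2\|v^{-3}\|^2.\end{aligned}$$

As $\mu_h/\mu_h(\alpha)=\|v(\alpha)^{-1}\|^2/\|v^{-1}\|^2$, the first bound in (15) follows. If $\mu=\mu_h$, the numbers $v_i^{-2}$ have mean 1, so their cubes have mean at least 1. Then $\|v^{-3}\|^2\ge\|v^{-1}\|^2$, which gives the second bound. □

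## 6 Complexity Analysis

Let $F_\alpha$ be the function $F$ of the pair $(x(\alpha),s(\alpha))$. By (3) and $F(\mu_t)=\tau+1$, condition (8) is equivalent to

$$F_\alpha(\mu_t)\le\tau+1-\frac{\alpha^*}2(\tau-1). \tag{17}$$

We first show that the algorithm is well defined.

**Theorem 6.1** *Let $\tau\ge10$, $\beta\ge1$ and $0<\alpha^*\le\bar\alpha$, and let the starting point satisfy (7). Then at every iteration all step sizes $\alpha\in[\alpha^*,\bar\alpha]$ are admissible.*

**Proof:** Positivity holds by Lemma 5.2. The residual is multiplied by $1-\alpha$, and $\mu_g$ by at least $1-\alpha$, so the two residual conditions of $\mathcal N(\tau,\beta)$ persist.

Next consider the ratio $\mu_g/\mu_h$. If it is below $\tau/2$, then by (14) and (15) the step multiplies it by at most $1+\alpha\le2$. Otherwise $\mu=\mu_h$, and the factor is at most $(1-\frac34\alpha)(1+\frac12\alpha)\le1$. In both cases the new ratio is at most $\tau$, so the new point lies in $\mathcal N(\tau,\beta)$.

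Finally, (14), (15) and (5) give

$$F_\alpha(\mu_t)\le\Big(1-\frac34\alpha\Big)\frac{\mu_g}{\mu_t}+(1+\alpha)\frac{\mu_t}{\mu_h}\le\tau+1-\alpha\Big(\frac34\tau-1\Big).$$

This implies (17), since $\frac34\tau-1\ge\frac12(\tau-1)$. □

We can now count the iterations. A negative bound is to be read as zero.

**Theorem 6.2** *Make the assumptions of Theorem 6.1, and let $t_0=\max\{1,\|r^0\|/\mu^0\}$. For every choice of admissible step sizes, Algorithm SR-IIPM reaches a point with $x^Ts<\epsilon$ and $\|(r_b,r_c)\|<\epsilon$ in at most*

$$\left\lceil\frac5{2\alpha^*}\log\frac{(\tau+1)\,\mu^0\max\{n,\beta t_0\}}{\tau\epsilon}\right\rceil \tag{18}$$

*iterations. If $\alpha_k\ge\alpha^*$ for all $k$, then $\beta t_0$ may be replaced by $t_0$.*

**Proof:** Let $\theta=\frac25\alpha^*$. Since $\frac12(\tau-1)\ge\frac25(\tau+1)$, condition (17) gives $F_{\alpha_k}(\mu_t^k)\le(1-\theta)(\tau+1)$. Multiplying the argument of $F_{\alpha_k}$ by $1-\theta$ divides its first term by $1-\theta$ and decreases its second term. Hence

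$$F_{\alpha_k}\big((1-\theta)\mu_t^k\big)\le\frac{F_{\alpha_k}(\mu_t^k)}{1-\theta}\le\tau+1.$$

By the minimality of $\mu_t^{k+1}$ we conclude that $\mu_t^{k+1}\le(1-\theta)\mu_t^k$. Now (5) yields

$$\mu_g^k<(\tau+1)(1-\theta)^k\mu_t^0\le\frac{\tau+1}\tau\,\mu^0\exp(-k\theta).$$

We have $(x^k)^Ts^k=n\mu_g^k$, and $\|r^k\|\le\beta t_0\mu_g^k$ by the definition of $\mathcal N(\tau,\beta)$. This proves (18). If all step sizes are at least $\alpha^*$, use instead $\|r^k\|\le(1-\alpha^*)^k\|r^0\|\le t_0\mu^0\exp(-k\theta)$. □

The explicit count of [12, Theorem 6.8], with the factor $\mu^0$ restored, is a special case.

**Corollary 6.3** *Let $\tau\ge10$ and $\beta\ge1$, let the starting point satisfy (7), and let $\alpha^*$ be given by (10). Suppose that $\alpha_k\ge\alpha^*$ for all $k$, or that $\beta\le n\tau$. Then Algorithm SR-IIPM reaches a point with $x^Ts<\epsilon$ and $\|(r_b,r_c)\|<\epsilon$ in at most*

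$$\left\lceil\frac{40}3(1+4\tau)C_3n^2\log\frac{n(\tau+1)t_0\,\mu^0}{\epsilon}\right\rceil$$

*iterations.*

**Proof:** The coefficient of the logarithm is $4/\alpha^*$. In either case the maximum in Theorem 6.2 is at most $n\tau t_0$. □

**Remark 6.4** The formula printed in [12] has no factor $\mu^0$. It follows from Corollary 6.3 when $\mu^0\le1$, but it cannot hold for all starting points (7). To see this, fix the problem and $\tau,\beta,\epsilon$, and let $\zeta\to\infty$. Since $\|r^0\|=O(\zeta)$, eventually $t_0=1$, and the printed bound no longer depends on $\zeta$. But with $\alpha_k=\alpha^*$, (14) gives $(x^k)^Ts^k\ge(1-\alpha^*)^kn\zeta^2$, so the number of iterations is unbounded.

The printed formula does hold verbatim for all sufficiently small $\epsilon$, for every $\beta\ge1$ and all admissible step sizes. Indeed, let $R=n(\tau+1)t_0/\epsilon$ and suppose that $R\ge(\beta\mu^0/\tau)^{5/3}$. Then the argument of the logarithm in (18) is at most $R\beta\mu^0/\tau\le R^{8/5}$, so (18) is at most $\lceil\frac4{\alpha^*}\log R\rceil$.

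**Remark 6.5** The proof in [12] is carried out for $\alpha_k=\alpha^*$, which Corollary 6.3 covers. If $\beta>n\tau$ and steps shorter than $\alpha^*$ are accepted, then (18) still applies. In that case we do not claim that $\beta$ can be removed from the logarithm for every $\epsilon$.

## 7 Conclusions

For fixed $\tau\ge10$ and $\beta\ge1$ and the starting point (7), Algorithm SR-IIPM with the default step size (10) or $\bar\alpha$ needs $O\big(n^2\log\frac{nt_0\mu^0}{\epsilon}\big)$ iterations. The proof rests on one bound for the search direction and one estimate of the two means.

The constants improve as well. With $\alpha^*=\bar\alpha$, the coefficient of the logarithm is $20(2\beta+3)^2(\tau+1)^2n^2$. For $\tau=10$ and $\beta=1$ this is $60500\,n^2$, compared with about $1.8\cdot10^9\,n^2$ in [12].

## References

[1] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, **4**, 373–395, 1984.

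[2] M. Kojima. Basic lemmas in polynomial-time infeasible-interior-point methods for linear programs. *Annals of Operations Research*, **62**, 1–28, 1996.

[3] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Mathematical Programming*, **61**, 263–280, 1993.

[4] J. Lee and S. Yun. Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763.

[5] I.J. Lustig. Feasibility issues in a primal-dual interior-point method for linear programming. *Mathematical Programming*, **49**, 145–162, 1990/91.

[6] S. Mizuno. Polynomiality of infeasible-interior-point algorithms for linear programming. *Mathematical Programming*, **67**, 109–119, 1994.

[7] J. Peng, C. Roos, and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, **93**, 129–171, 2002.

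[8] J. Peng and T. Terlaky. A dynamic large-update primal-dual interior-point method for linear optimization. *Optimization Methods and Software*, **17**, 1077–1104, 2002.

[9] C. Roos. A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM Journal on Optimization*, **16**, 1110–1136, 2006.

[10] C. Roos. An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. *SIAM Journal on Optimization*, **25**, 102–114, 2015.

[11] M. Salahi, M.R. Peyghami, and T. Terlaky. New complexity analysis of IIPMs for linear optimization based on a specific self-regular function. *European Journal of Operational Research*, **186**, 466–485, 2008.

[12] M. Salahi, T. Terlaky, and G. Zhang. The complexity of self-regular proximity based infeasible IPMs. AdvOl-Report 2003/3, McMaster University, 2003. Journal version: *Computational Optimization and Applications*, **33**, 157–185, 2006.

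[13] S.J. Wright. *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.

[14] Y. Zhang. On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM Journal on Optimization*, **4**, 208–227, 1994.
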